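\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}

\title{Pricing an Expiring Item: Equilibrium Existence, Uniqueness with at Most One Price Jump, and When a Constant Price Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:}
A seller commits to a price schedule for one item that expires at a deadline. Strategic buyers with independent private values arrive according to a Poisson process. For uniform values, Choi, Kwon and Min (2025) characterize equilibria of a special threshold form and establish existence for constant and linear schedules. They leave general schedules and the seller's optimum open.

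\noindent\textbf{Methodology/results:}
We allow any bounded value distribution and any finite atomless arrival intensity. Ties are broken by lottery, and buyers who cannot obtain a positive surplus stay out. An equilibrium exists for every right-continuous schedule with left limits and only downward jumps. If there is at most one jump, the equilibrium outcome is unique, even among mixed strategies. Two jumps can destroy uniqueness. For the seller's problem we assume a constant arrival rate $\lambda$, patient buyers, a continuous positive value density, and a waiting cost $\beta$ per unit of time. A constant price is optimal among non-increasing schedules if and only if $\beta\ge\lambda R^*$, where $R^*$ is the monopoly revenue from one buyer. Below this threshold it earns at least half of the optimal utility. For regular distributions we improve this share to $1-1/e$ and give the optimal utility explicitly.

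\noindent\textbf{Managerial implications:}
With values uniform on $[0,1]$, markdowns help exactly when $\beta<\lambda/4$, whatever the horizon. For a fixed positive waiting cost, a constant price beats the previously proposed linear discount in all sufficiently thick markets.
\end{abstract}

\section{Introduction}

A person reselling a ticket wants a high price and an early sale. Announcing that the price will fall attracts buyers with lower values, but it also gives the others a reason to wait. To evaluate a schedule, the seller must predict how buyers who cannot see one another will time their purchases. This raises two questions: \emph{does a schedule determine the buyers' behavior, and which schedule is best?}

\citet{ckm} study these questions for Poisson arrivals and uniform values. They consider \emph{value-based threshold} (VBT) strategies, in which a buyer with value $v$ and arrival time $\alpha$ targets the time $\max\{w(v),\alpha\}$. Their main results, Theorems 1 and 2, concern differentiable non-increasing schedules. These results give a differential equation for $w$ and a further condition to be checked for each schedule. Existence, and uniqueness within the VBT class, are established for constant and linear schedules. The authors list equilibria outside this class, discontinuous schedules, the optimal schedule, and the good performance of constant prices as open problems.

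\paragraph{Equilibrium for general schedules.}
Our main result, Theorem~\ref{thm:main}, removes the restriction on strategies and the need for verification. An equilibrium exists for every right-continuous schedule with left limits and only downward jumps. The schedule need not be monotone, the values may have any bounded distribution, the arrival rate may vary, and buyers may discount. With at most one jump, all equilibria have the same outcome. The number one is sharp: a non-increasing schedule with two jumps can have two equilibria with different revenues.

The extra generality is needed even for uniform values. We show that a continuous non-increasing schedule that holds a price below the top value for long enough, and then lowers it, has no VBT equilibrium.

Uniqueness comes from a property of Poisson competition. In the absence of ties, the logarithm of a buyer's winning probability is minus the expected number of rivals who act earlier. When the incentive constraints of two equilibria are compared and summed over buyers, the resulting integral therefore telescopes to zero. All the constraints must bind, and we show that this forces the outcomes to agree.

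\paragraph{Optimal pricing at every market thickness.}
We then take a constant arrival rate $\lambda$, patient buyers and a continuous positive value density. A constant price is optimal among non-increasing schedules exactly when the seller's waiting cost is at least $\lambda$ times the one-buyer monopoly revenue (Theorem~\ref{thm:opt}). Below that threshold we find the optimal utility for regular distributions. We also show that a constant price earns at least $1/2$ of the optimal utility there, and $1-1/e$ in the regular case (Theorem~\ref{thm:apx}). Buyers are fully strategic in all of these results.

\subsection{Related Works}

Equilibrium purchase timing under random arrivals has been studied for a single markdown by \citet{ap}, and for a list price combined with an auction by \citet{cv}. In a two-period model, \citet{cmt} prove existence, prove uniqueness for one unit, and show that several units can lead to multiple equilibria. Theirs is the closest uniqueness result that we know. Its counterpart here is a constant price followed by one markdown, whereas we allow arbitrary continuous paths on both sides of the jump. For continuous pricing, \citet{bcp} prove existence with two value types and give an optimal control approach for general distributions.

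Our equilibrium proofs borrow two standard ideas. One is to discretize the actions and exclude mass points in the limit, as in \citet{athey}. The other is to add the optimality conditions of two equilibria, as in \citet{ll}. The usual strict monotonicity is unavailable here: the relevant form is identically zero without ties and can have the wrong sign with them.

For the seller's problem we use the virtual values of \citet{myerson81}. \citet{bs} show that, with forward-looking buyers, the last unit is optimally sold by posted prices followed by a final auction. Theorem~\ref{thm:opt}(ii) adapts that structure and their one-step look-ahead reasoning to the present objective. Our additions are the exact threshold for constant prices, which needs no regularity, and the uniqueness of the equilibria that approach the optimum.

Without waiting costs, the factors $1-1/e$ and $1/2$ for a static price are known; see \citet{chms} and \citet{dfk}, and see \citet{cft} for static prices with strategic customers. Theorem~\ref{thm:apx} extends the ex-ante relaxation used in this literature to revenue net of the waiting cost.

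\subsection{Paper Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:eq} treats the buyers' game and Section~\ref{sec:opt} the seller's problem. Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app} contains the proofs.

\section{Problem Setup}\label{sec:setup}

\subsection{The Market Model}

One item is offered during $[0,T]$. Buyer types $(v,\alpha)$ form a Poisson process with intensity $F\otimes A$. The value distribution $F$ is any probability distribution on $[0,1]$, and we write $q(v)=1-F(v)$. The arrival intensity $A$ is any finite atomless measure on $[0,T]$. Buyers share a continuous non-increasing discount function $d:[0,T]\to(0,1]$. The \emph{base model} is that of \citet{ckm}: $F$ is uniform, $A(\dd t)=\lambda\dd t$, and $d\equiv1$.

\begin{definition}[Admissible schedule]
A schedule $p:[0,T]\to\mathbb R_+$ is \emph{admissible} if it is right-continuous, has finite left limits, and satisfies $p(t)\le p(t-)$ for $t>0$. Its countable set of jump times is denoted by $J\subset(0,T]$.
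\end{definition}

Every continuous schedule is admissible, as is every non-increasing right-continuous one. The seller commits to an admissible schedule. Each buyer then selects a target time $t\in[\alpha,T]$ or stays out. The item is sold at the earliest target time $\tau^*$ for the price $p(\tau^*)$, and ties are broken uniformly at random. If nobody selects a time, $\tau^*=\infty$.

\subsection{Buyer's Decision Problem}

A type is \emph{active} if $v>\min_{t\in[\alpha,T]}p(t)$. Other types cannot obtain a positive surplus, and we assume that they stay out. When $F$ is atomless, the indifferent types have measure zero, so this convention is immaterial. Let $\nu$ be the restriction of $F\otimes A$ to the active types, and let $M$ be its total mass.

A strategy assigns to each active type a distribution on $[\alpha,T]$, measurably. We identify it with the induced measure $\pi$ on triples $(v,\alpha,t)$. Its type marginal is $\nu$, and its time marginal is denoted by $\mu$. As in any Poisson game \citep{myerson98}, a buyer regards the rivals' target times as a Poisson process with intensity $\mu$. Targeting $t$ therefore wins with probability
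\[
W(t)=e^{-\mu[0,t)}\,\psi(\mu\{t\}),\qquad \psi(m)=\int_0^1e^{-mx}\dd x .
\]
Here $\psi(m)=(1-e^{-m})/m$ is the chance of winning a lottery against a Poisson$(m)$ number of rivals, and $\psi(0)=1$. Note that
\begin{equation}\label{eq:sandwich}
e^{-\mu[0,t]}\le W(t)\le e^{-\mu[0,t)},
\end{equation}
with both inequalities strict at an atom of $\mu$. In particular $W$ is non-increasing and at least $e^{-M}$. The buyer's payoff and optimal value are
\[
\Pi(t;v)=(v-p(t))\,d(t)\,W(t),\qquad V(v,\alpha)=\sup_{t\in[\alpha,T]}\Pi(t;v).
\]
Every active type has $V(v,\alpha)>0$.

\begin{definition}[Equilibrium]
A strategy $\pi$ is an \emph{equilibrium} if $\Pi(t;v)=V(v,\alpha)$ for $\pi$-almost every $(v,\alpha,t)$. Its \emph{outcome} is $\mu$.
\end{definition}

The outcome determines the joint law of the sale time and price, and the expected utility of every type.

\subsection{Seller's Decision Problem}

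The seller bears a cost $\beta\ge0$ per unit of time until the item sells or expires. With $\tau_s=\min\{\tau^*,T\}$, her utility is
\[
U^s=\E\big[p(\tau^*)\,\I\{\tau^*<\infty\}\big]-\beta\,\E[\tau_s].
\]
Let $U^*$ be the supremum of $U^s$ over all non-increasing admissible schedules and all of their equilibria.

\section{Equilibrium Analysis}\label{sec:eq}

\subsection{Existence and Uniqueness}

\begin{theorem}[Existence and uniqueness]\label{thm:main}
Let $F$, $A$ and $d$ be as in Section~\ref{sec:setup}.
\begin{enumerate}[(i)]
\item Every admissible schedule has an equilibrium.
\item If an admissible schedule has at most one jump, all of its equilibria have the same outcome. If in addition $F$ is atomless, the equilibrium itself is unique and pure, up to a null set of types.
\item Part (ii) fails with two jumps, even for a non-increasing schedule, a constant arrival rate, $d\equiv1$ and an atomless $F$.
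\end{enumerate}
\end{theorem}

Jumps matter because they gather buyers into a lottery. Suppose that more buyers move from a later lottery to an earlier one. This can raise the chance of winning the earlier lottery relative to the later one, which makes the move self-confirming. Part (ii) shows that a single lottery cannot sustain this effect.

Since $A$ may vanish on an interval, the theorem also covers a closing Dutch auction. One appends to the horizon an interval without arrivals, on which the price falls continuously.

\subsection{Characterization of the Equilibrium}

For a continuous schedule and atomless values, the equilibrium is described by one function of time. Given a continuous, positive, non-increasing function $S$ on $[0,T]$, define the \emph{cutoff}
\[
\theta_S(t)=\inf\big\{v\ge p(t):\ (v-p(t))d(t)S(t)\ge(v-p(s))d(s)S(s)\ \text{ for all } s\in[t,T]\big\}.
\]
We use the conventions $\inf\emptyset=\infty$ and $q(v)=0$ for $v\in[1,\infty]$.

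\begin{theorem}[Cutoff characterization]\label{thm:cutoff}
Let $p$ be continuous and $F$ atomless. The equation
\begin{equation}\label{eq:fixed}
S(t)=\exp\Big(-\int_0^t q\Big(\min_{s\in[\alpha,t]}\theta_S(s)\Big)A(\dd\alpha)\Big),\qquad t\in[0,T],
\end{equation}
has exactly one continuous, positive, non-increasing solution. This solution is the equilibrium probability $\Pr(\tau^*>t)$, and the equilibrium strategy is
\begin{equation}\label{eq:strategy}
\sigma(v,\alpha)=\min\{t\ge\alpha:\ v\ge\theta_S(t)\}.
\end{equation}
\end{theorem}

If the cutoff is non-increasing, \eqref{eq:strategy} is a VBT strategy, with $w$ the generalized inverse of $\theta_S$. In the base model, wherever the functions are smooth and $\theta_S$ is strictly decreasing and below $1$, the first-order condition $(pS)'=\theta_SS'$ is the differential equation of \citet{ckm}.

The cutoff need not be monotone, however. Following that paper, call a strategy $\max\{w(v),\alpha\}$ a \emph{VBT equilibrium} if it assigns to every type its earliest best response.

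\begin{proposition}[Schedules without a VBT equilibrium]\label{prop:novbt}
In the base model, let $p$ be continuous and non-increasing, with $p=c$ on $[0,t_1]$ and $p(T)<c$. If $\lambda t_1(1-c)\ge1$, there is no VBT equilibrium.
\end{proposition}

In the other direction, the seller can induce any continuous non-increasing cutoff by an explicit schedule.

\begin{proposition}[Implementing a cutoff]\label{prop:impl}
Let $F$ be atomless and $d\equiv1$. Let $\xi:[0,T]\to[0,1]$ be continuous and non-increasing, and put $S(t)=e^{-A[0,t]\,q(\xi(t))}$. Then
\begin{equation}\label{eq:price}
p(t)=\frac{1}{S(t)}\Big(\xi(T)S(T)-\int_t^T\xi(s)\dd S(s)\Big)
\end{equation}
is continuous and non-increasing. In its unique equilibrium, an active type $(v,\alpha)$ targets the first $t\ge\alpha$ with $\xi(t)\le v$.
\end{proposition}

\section{Optimal Price Schedule for Markets of Any Thickness}\label{sec:opt}

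Throughout this section, $A(\dd t)=\lambda\dd t$ with $\lambda>0$, $d\equiv1$, and $F$ has a continuous, strictly positive density $f$ on $[0,1]$. Define
\[
R(v)=v\,q(v),\qquad R^*=\max_vR(v),\qquad \varphi(v)=v-\frac{q(v)}{f(v)} .
\]
We call $F$ \emph{regular} if $\varphi$ is strictly increasing. Put $L=\lambda T$, $b=\beta/\lambda$ and $g(z)=(1-e^{-Lz})/z$, with $g(0)=L$. Under a constant price $c\in[0,1]$, active buyers purchase on arrival, and the seller's utility is
\[
K(c)=(R(c)-b)\,g(q(c)).
\]
Let $K^*=\max_cK(c)$.

\subsection{The Optimal Schedule}

We first write the utility of any schedule as a mixture of terms that belong to constant prices.

\begin{proposition}[Seller's expected utility]\label{prop:acct}
Consider any equilibrium of any admissible schedule, and let $v_{\rm win}$ be the winner's value. Then
\begin{equation}\label{eq:virtual}
U^s=\E\big[\varphi(v_{\rm win})\,\I\{\tau^*<\infty\}-\beta\tau_s\big].
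\end{equation}
Moreover, there is a nonnegative measure $N$ on $[0,1]$ such that
\begin{equation}\label{eq:N}
U^s=\int(R-b)\dd N,\qquad \int q\dd N=\Pr(\tau^*<\infty),\qquad N[0,1]=\lambda\E[\tau_s]\le L .
\end{equation}
It has no mass below $\min\{1,\min_tp(t)\}$.
\end{proposition}

For $0\le a<c\le1$ and $0<\varepsilon<T$, let $p^{c,a}_\varepsilon$ be the schedule \eqref{eq:price} for the cutoff that equals $c$ on $[0,T-\varepsilon]$ and then falls linearly to $a$ at time $T$.

\begin{theorem}[Optimal pricing]\label{thm:opt}
Under the assumptions of this section, the following hold.
\begin{enumerate}[(i)]
\item If $\beta\ge\lambda R^*$, then $U^*=K^*$. If $\beta<\lambda R^*$, some continuous non-increasing schedule is strictly better than every constant price.
\item Let $F$ be regular and $\beta<\lambda R^*$. Let $r$ be the zero of $\varphi$, and let $v^*$ be the unique solution in $(r,1]$ of $\lambda q(v^*)^2/f(v^*)=\beta$. Then
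\begin{equation}\label{eq:value}
U^*=\int_r^{v^*}\big(1-e^{-Lq(v)}\big)\dd\varphi(v).
\end{equation}
The schedule $p_\varepsilon^{v^*,r}$ earns $U^*-O(\varepsilon)$ in its unique equilibrium. Every equilibrium of every admissible schedule, monotone or not, earns strictly less than $U^*$.
\end{enumerate}
\end{theorem}

The threshold compares the cost of keeping the market open with the largest revenue per unit of time that new arrivals can supply. It does not depend on $T$.

Below the threshold, integration by parts in \eqref{eq:price} gives, for $t<T$,
\[
\lim_{\varepsilon\downarrow0}p_\varepsilon^{v^*,r}(t)=v^*-e^{\lambda tq(v^*)}\int_r^{v^*}e^{-Lq(v)}\dd v .
\]
This price falls just fast enough to keep the value $v^*$ indifferent between buying and waiting. The final steep segment approximates a Dutch auction with reserve $r$.

\subsection{Performance of Simple Schedules}

Above the threshold a constant price is exactly optimal. The next result bounds its loss in all remaining cases.

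\begin{theorem}[Guarantee for a constant price]\label{thm:apx}
If $\beta<\lambda R^*$, then $K^*\ge U^*/2>0$. If $F$ is also regular, then $K^*\ge(1-1/e)\,U^*$.
\end{theorem}

For uniform values we can also compare a constant price with the linear discount that \citet{ckm} propose for thick markets.

\begin{corollary}[The base model]\label{cor}
In the base model, a constant price is optimal among non-increasing schedules if and only if $\beta\ge\lambda/4$. If $\beta<\lambda/4$, then
\[
U^*=1-2\sqrt{\beta/\lambda}-\frac{2}{\lambda T}\Big(e^{-T\sqrt{\beta\lambda}}-e^{-\lambda T/2}\Big),
\]
and the following hold.
\begin{enumerate}[(i)]
\item The constant price $1-\sqrt{\beta/\lambda}$ earns at least $U^*-e^{-T\sqrt{\beta\lambda}}$.
\item If $T\sqrt{\beta\lambda}\ge1$, the schedule $\max\{1-\beta t,0\}$ earns at most $U^*-\frac{1}{15e}\sqrt{\beta/\lambda}$.
\end{enumerate}
\end{corollary}

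For fixed $\beta>0$ and $T$, the constant price is thus strictly better than the linear schedule for all large $\lambda$. Theorem 4 of \citet{ckm} derives the linear schedule for completely impatient buyers. The corollary shows that its advantage does not carry over to strategic buyers.

Their numerical study also favors linear schedules at $(\lambda,\beta)=(10,2.5)$ and $(20,5)$. Both points satisfy $\beta=\lambda/4$, where no non-increasing schedule can beat the constant price $1/2$ in equilibrium.

\section{Conclusion}\label{sec:concl}

With one item and Poisson arrivals, every admissible schedule has an equilibrium, and a schedule with at most one jump determines the outcome. Under the assumptions of Section~\ref{sec:opt}, a single inequality tells the seller whether any markdown is worthwhile.

Two questions remain open. Our example of multiplicity uses values uniform on $[0.9,1]$, and we do not know whether several jumps can cause multiplicity in the base model. Also, for irregular distributions with $\beta<\lambda R^*$, we have only shown that $K^*<U^*\le2K^*$.

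\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
\begin{proof}
We may assume $M>0$. Choose increasing finite sets $\Gamma_n\subset[0,T]$ that contain $0$ and $T$, and whose union $\Gamma$ is dense and contains $J$.

\emph{Step 1: finite games.}
Require every active type to choose a time in $\Gamma_n\cap[\alpha,T]$. The strategies then form a convex, weakly compact subset of $L^2(\nu;\mathbb R^{\Gamma_n})$. Map each measure of mass $M$ on $\Gamma_n$ to the set of time marginals of the strategies that best respond to it. This set is nonempty and convex. The map has a closed graph, by weak compactness and because payoffs are continuous in the measure, uniformly over types. Kakutani's theorem gives an equilibrium $\pi_n$ of the restricted game. Denote its time marginal by $\mu_n$ and its winning probability by $W_n$.

\emph{Step 2: few buyers accept a small surplus.}
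Put $e_n(\eta)=\pi_n\{v-p(t)<\eta\}$ and
\[
s_n(v,\alpha)=\max\{v-p(s):s\in\Gamma_n,\ s\ge\alpha\}.
\]
By right-continuity of $p$, the function $s_n$ increases to $v-\min_{[\alpha,T]}p$, which is positive for active types. Let $\kappa=d(T)e^{-M}$. If $s_n>0$, the type's payoff is at least $\kappa s_n$, so its chosen time satisfies $v-p(t)\ge\kappa s_n$. Hence $e_n(\eta)\le\nu\{\kappa s_n<\eta\}$, and
\begin{equation}\label{eq:small}
\lim_{\eta\downarrow0}\limsup_ne_n(\eta)=0 .
\end{equation}

\emph{Step 3: mass concentrates only at jump times.}
Let $s\in\Gamma_n$, and let $I$ be an interval $(s,s')$ or $(s,s']$. Put $m=\mu_n(I)$ and $\omega=\sup_{t\in I}|p(t)-p(s)|$, and let $\eta>\omega$.

Consider a type with $\alpha\le s$ that chooses $t\in I$ with $v-p(t)\ge\eta$. It satisfies $v-p(s)\ge(1-\omega/\eta)(v-p(t))>0$. It could have chosen $s$, and $d(s)\ge d(t)$. Therefore
\[
W_n(t)\ge(1-\omega/\eta)W_n(s)\ge(1-\omega/\eta)e^{-\mu_n[0,s]}.
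\]
Such choices have mass at least $m-A(I)-e_n(\eta)$. On the other hand, summing over the grid points of $I$ gives $\int_IW_n\dd\mu_n=e^{-\mu_n[0,s]}(1-e^{-m})$. It follows that
\begin{equation}\label{eq:modulus}
m-1+e^{-m}\le M\omega/\eta+A(I)+e_n(\eta).
\end{equation}
The left side vanishes at $m=0$ and is strictly increasing.

Let $B_\delta(t_0)$ be the open $\delta$-neighborhood of $t_0$ in $[0,T]$, with $t_0$ removed if $t_0\in J$. We claim that
\begin{equation}\label{eq:noconc}
\lim_{\delta\downarrow0}\limsup_n\mu_n(B_\delta(t_0))=0\qquad\text{for every }t_0\in[0,T].
\end{equation}
For $t_0=0$ this follows from $\mu_n[0,\delta)\le A[0,\delta)$. For $t_0>0$, take $s\in\Gamma$ just below $t_0$. If $t_0\notin J$, apply \eqref{eq:modulus} to $(s,t_0+\delta]$. If $t_0\in J$, apply it separately to $(s,t_0)$ and $(t_0,t_0+\delta]$. All intervals are truncated at $T$. In each case $\omega$ and $A(I)$ tend to zero as $s\uparrow t_0$ and $\delta\downarrow0$. Letting $\eta\downarrow0$ last and using \eqref{eq:small} proves the claim.

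\emph{Step 4: the limit.}
Pass to a subsequence along which $\pi_n$ converges weakly to a measure $\pi$. Its type marginal is $\nu$, and it is carried by the closed set $\{t\ge\alpha\}$, so it is a strategy. By weak convergence and \eqref{eq:noconc}, its time marginal $\mu$ has no atoms outside $J$, and for every $t$,
\[
\mu_n\{t\}\to\mu\{t\},\qquad\mu_n[0,t)\to\mu[0,t).
\]
Thus $W_n\to W$ pointwise. The functions $W_n$ are monotone and $W$ is continuous outside $J$. Hence $W_n(t_n)\to W(t)$ whenever $t_n\to t\notin J$.

By Skorokhod's representation theorem, there are random triples $(v_n,\alpha_n,t_n)$ with laws $\pi_n/M$ that converge almost surely to a triple $(v,\alpha,t)$ with law $\pi/M$. Fix $t_0\in J$. Then $\limsup_n\I\{t_n=t_0\}\le\I\{t=t_0\}$, and the expectations of these indicators converge to $\Pr(t=t_0)$. So the indicators converge in $L^1$. Since $J$ is countable, we can pass to a further subsequence along which, almost surely on $\{t\in J\}$, we have $t_n=t$ for all large $n$. Combining the cases $t\in J$ and $t\notin J$,
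\[
(v_n-p(t_n))\,d(t_n)\,W_n(t_n)\to\Pi(t;v)\qquad\text{almost surely.}
\]

Almost surely $\alpha\notin\Gamma$, so each $s\in\Gamma\cap[\alpha,T]$ is available to the type $(v_n,\alpha_n)$ for large $n$. Taking limits in its optimality condition gives $\Pi(t;v)\ge\Pi(s;v)$. Every other $s\in[\alpha,T]$ is a continuity point of $\Pi(\cdot\,;v)$ and a limit from the right of points of $\Gamma$. The inequality extends to these $s$, so $\pi$ is an equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}

\begin{lemma}\label{lem}
Let $\pi$ be an equilibrium of an admissible schedule.
\begin{enumerate}[(a)]
\item The outcome $\mu$ has no atom outside $J$.
\item For $\pi$-almost every $(v,\alpha,t)$ such that $v$ is not an atom of $F$, the time $t$ is the only best response of $(v,\alpha)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $t_0\notin J$ is an atom. Since $A$ is atomless, $t_0$ is a best response of some active type with $\alpha<t_0$, and this type has $v>p(t_0)$. By \eqref{eq:sandwich}, $W(s)\to e^{-\mu[0,t_0)}>W(t_0)$ as $s\uparrow t_0$. As $p$ and $d$ are continuous at $t_0$, a slightly earlier time is strictly better. This is a contradiction.

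(b) For fixed $\alpha$, the function $V(\cdot,\alpha)$ is convex on $\mathbb R$. If $t$ is a best response of $(v,\alpha)$, then $d(t)W(t)$ is a subgradient at $v$. A convex function has only countably many points of nondifferentiability. By Fubini's theorem, for almost every type whose value is not an atom, all best responses have the same $d(t)W(t)$. They then have the same $W(t)$, because both factors are positive and non-increasing.

If $W(t)=W(t')$ with $t<t'$, then \eqref{eq:sandwich} and its strictness at atoms give $\mu[t,t']=0$. Let $Z$ be the union of all nondegenerate closed $\mu$-null intervals. The union of their interiors is an open null set. The remaining points of $Z$ are endpoints of components of this open set, so there are countably many, and each is null. Thus $\mu(Z)=0$. Almost every chosen time lies outside $Z$, which proves (b).
\end{proof}

We also use the chain rule in the following form. If $G$ is continuous and of bounded variation on $[s,t]$, and $\chi$ is bounded and Borel, then
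\begin{equation}\label{eq:chain}
\int_s^t\chi(G)\dd G=\int_{G(s)}^{G(t)}\chi(y)\dd y .
\end{equation}
This is standard for continuous $\chi$, and the monotone class theorem gives the general case.

\begin{proof}[Proof of the theorem]
Let $\pi_1,\pi_2$ be equilibria, and index their associated objects by $1$ and $2$. Define
\[
D(t)=\log W_2(t)-\log W_1(t),\qquad G(t)=\mu_1[0,t]-\mu_2[0,t].
\]
Both outcomes have mass $M$ and no atom at $0$, so $G(0)=G(T)=0$. By Lemma~\ref{lem}(a), at every $t\notin J$ the function $G$ is continuous and $D(t)=G(t)$.

\emph{Step 1: comparing the two choices of a buyer.}
Let $\gamma$ be the measure on $(v,\alpha,t_1,t_2)$ under which the type has measure $\nu$ and, given the type, $t_1$ and $t_2$ are drawn independently from the two strategies. Almost everywhere,
\begin{equation}\label{eq:two}
\Pi_1(t_1;v)\ge\Pi_1(t_2;v),\qquad\Pi_2(t_2;v)\ge\Pi_2(t_1;v).
\end{equation}
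All four terms are positive, since $v>p(t_1)$ and $v>p(t_2)$. Multiplying the inequalities cancels prices and discount factors and leaves
\begin{equation}\label{eq:order}
D(t_1)\le D(t_2).
\end{equation}
Equality holds in \eqref{eq:order} only if both inequalities in \eqref{eq:two} are equalities.

\emph{Step 2: the masses at the jump agree.}
Suppose that $J=\{t_0\}$, and put $m_i=\mu_i\{t_0\}$. Assume for a contradiction that these differ, and label the equilibria so that $\delta=m_1-m_2>0$. Let $a=G(t_0-)$, so that $G(t_0)=a+\delta$. With $\ell=-\log\psi$,
\[
D(t_0)=a+\ell(m_1)-\ell(m_2),\qquad \ell'(m)=\frac{\int_0^1xe^{-mx}\dd x}{\int_0^1e^{-mx}\dd x}\in(0,1).
\]
Hence $a<D(t_0)<a+\delta$. Take the non-decreasing function $\chi(y)=\I\{y\ge D(t_0)\}$. Use \eqref{eq:order}, and then \eqref{eq:chain} on each side of $t_0$:
\begin{align*}
0\ge\int\chi(D)\dd(\mu_1-\mu_2)
&=\int_0^a\chi(y)\dd y+\delta+\int_{a+\delta}^0\chi(y)\dd y\\
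&=\delta-\int_a^{a+\delta}\chi(y)\dd y=D(t_0)-a>0 .
\end{align*}
The computation includes the case $t_0=T$, in which $a+\delta=0$. This contradiction shows that $m_1=m_2$. Whether $J$ is empty or a singleton, $G$ is therefore continuous and $D=G$ on all of $[0,T]$.

\emph{Step 3: each choice is optimal in both equilibria.}
By \eqref{eq:chain},
\[
\int\big(D(t_1)-D(t_2)\big)\dd\gamma=\int_0^TG\dd G=\tfrac12\big(G(T)^2-G(0)^2\big)=0 .
\]
So \eqref{eq:order} is an equality almost everywhere. Thus $G(t_1)=G(t_2)$, and both $t_1$ and $t_2$ are best responses of $(v,\alpha)$ in both equilibria.

\emph{Step 4: the outcomes agree.}
Let $C$ be the set of numbers $\log\big(V_2(v,s)/V_1(v,s)\big)$, where $v$ is an atom of $F$, $s\in[0,T]$ is rational, and $(v,s)$ is active. This set is countable. We claim that, almost everywhere on $\{t_1\ne t_2\}$,
\begin{equation}\label{eq:countable}
G(t_1)=G(t_2)\in C .
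\end{equation}
By Step 3 and Lemma~\ref{lem}(b), we may assume that $v$ is an atom. Choose a rational $s$ between $t_1$ and $t_2$, and let $t=\max\{t_1,t_2\}$. Since $\alpha\le s\le t$, the time $t$ is also a best response of $(v,s)$ in both equilibria. Hence $G(t)=D(t)=\log(V_2(v,s)/V_1(v,s))$, which proves \eqref{eq:countable}.

For a Borel set $B$ disjoint from $G^{-1}(C)$, \eqref{eq:countable} gives $\I\{t_1\in B\}=\I\{t_2\in B\}$ almost everywhere, so $\mu_1(B)=\mu_2(B)$. The signed measure $\dd G=\mu_1-\mu_2$ is therefore carried by $G^{-1}(C)$. A last application of \eqref{eq:chain} yields
\[
G(t)=\int_0^t\I\{G\in C\}\dd G=\int_0^{G(t)}\I\{y\in C\}\dd y=0\qquad\text{for all }t .
\]
Thus $\mu_1=\mu_2$.

If $F$ is atomless, then $C$ is empty and $t_1=t_2$ almost everywhere. The two times are independent given the type, so both strategies equal the same pure strategy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(iii)}
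\begin{proof}
Let $T=4$, $A(\dd t)=\dd t$ and $d\equiv1$, and let $F$ be uniform on $[0.9,1]$. Set $p=1$ on $[0,3)$, $p=0.8$ on $[3,4)$, and $p(4)=0$. All types are active, and no time before $3$ yields a positive payoff. The ratio of the surpluses at the two lower prices satisfies $5\le v/(v-0.8)\le9$.

First let every buyer target time $4$. Then $W=1$ on $[0,4)$, and $W(4)=(1-e^{-4})/4>1/5$. Time $4$ is optimal for every type, so this is an equilibrium. Its revenue is zero.

Now let buyers with $\alpha\le3$ target time $3$, and let the others target time $4$. Then $W(3)=(1-e^{-3})/3$, $W=e^{-3}$ on $(3,4)$, and $W(4)=e^{-3}(1-e^{-1})$. For $t\in(3,4)$,
\[
\frac{W(3)}{W(4)}=\frac{e^3-1}{3(1-e^{-1})}>10,\qquad\frac{W(t)}{W(4)}=\frac1{1-e^{-1}}<2 .
\]
Early buyers therefore prefer time $3$, and late buyers prefer time $4$. This is a second equilibrium, with revenue $0.8(1-e^{-3})$.
\end{proof}

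\subsection{Proof of Theorem~\ref{thm:cutoff}}
\begin{proof}
Fix a continuous, positive, non-increasing $S$. The product of $d$ and $S$ is non-increasing, so the inequalities defining $\theta_S(t)$ are preserved when $v$ increases. By continuity, the pairs $(v,t)$ that satisfy them form a closed set. This set is therefore $\{v\ge\theta_S(t)\}$, and $\theta_S$ is lower semicontinuous.

Consider an active type facing the winning probability $S$. Its earliest best response $t$ satisfies $v\ge\theta_S(t)$. An earlier time $t'\ge\alpha$ with $v\ge\theta_S(t')$ would be at least as good as $t$, which is impossible. Hence \eqref{eq:strategy} is the earliest best response.

Under this strategy, the target is at most $t$ exactly when $\alpha\le t$ and $v\ge\min_{[\alpha,t]}\theta_S$. This holds up to the null set of types with $v=\min_{[\alpha,T]}p$. The integral in \eqref{eq:fixed} is thus $\mu[0,t]$ for this strategy.

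If $S$ solves \eqref{eq:fixed}, then $\mu$ is atomless and its winning probability is $S$, so \eqref{eq:strategy} is an equilibrium. By Theorem~\ref{thm:main}(ii), there is at most one solution. Conversely, take the equilibrium given by Theorem~\ref{thm:main}(i). By Lemma~\ref{lem}, its $W$ is continuous and almost every active type has a single best response. The equilibrium therefore coincides with \eqref{eq:strategy} for $S=W$, and $W$ solves \eqref{eq:fixed}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:novbt}}
\begin{proof}
Suppose that $w$ induces a VBT equilibrium. Its $W$ is continuous by Lemma~\ref{lem}(a). By the preceding proof, $w(v)=\min\{t:v\ge\theta_W(t)\}$. So $w$ is non-increasing, and it vanishes exactly for $v\ge\bar v:=\theta_W(0)$, where $\bar v\ge c$. It takes no value in $(0,t_1]$, because time $0$ offers the same price and at least the same winning probability.

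Suppose that $\bar v\ge1$. Then $w(v)>t_1$ for $v\in(p(T),1)$. Every buyer with a value above $v$ who arrives by $t_1$ acts no later than $w(v)$, so $W(w(v))\le e^{-\lambda t_1(1-v)}$. Since $W(w(v))$ is a subgradient of $V(\cdot,0)$ and $V(p(T),0)=0$,
\[
V(1,0)=\int_{p(T)}^1W(w(v))\dd v<\frac1{\lambda t_1}\le1-c=\Pi(0;1).
\]
This contradicts the definition of $V$.

Suppose that $\bar v<1$. All values above $\bar v$ buy on arrival, so $W(t_1)<1$. The type $(\bar v,t_1)$ also buys on arrival, so
\[
(\bar v-c)W(t_1)=V(\bar v,t_1)\ge(\bar v-p(T))W(T)>0 .
\]
Hence $\bar v-c>V(\bar v,t_1)>0$. By continuity, $v-c>V(v,t_1)>0$ for some $v<\bar v$. Time $0$ is then optimal for $(v,0)$, contrary to the definition of $\bar v$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:impl}}
\begin{proof}
The function $S$ is continuous and non-increasing. Thus $p$ is continuous, and $p(t)$ is a weighted average of the values of $\xi$ on $[t,T]$. In particular $p\le\xi$ and $p(T)=\xi(T)$. For $t<t'$, the price $p(t)$ is an average of $p(t')$ and of values $\xi(s)\ge\xi(t')\ge p(t')$. So $p$ is non-increasing.

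The stated strategy has $\mu[0,t]=A[0,t]\,q(\xi(t))$, so $W=S$. By \eqref{eq:price},
\[
\Pi(t;v)=(v-\xi(T))S(T)+\int_t^T(v-\xi(s))\,(-\dd S(s)).
\]
This is non-decreasing in $t$ while $\xi(t)>v$, and non-increasing afterwards. The strategy is therefore an equilibrium. It is unique by Theorem~\ref{thm:main}(ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:acct}}
\begin{proof}
Let $V^+=\max\{V,0\}$, and let $x(\cdot,\alpha)$ be the right derivative of the convex function $V^+(\cdot,\alpha)$. It is non-decreasing, vanishes for $v<\min_tp(t)$, and is at most $W(\alpha)$. Also $V^+(0,\alpha)=0$.

By the subgradient property, almost every type wins with probability $x(v,\alpha)$ and pays $vx(v,\alpha)-V^+(v,\alpha)$ in expectation. Integration by parts gives
\[
\int(vx-V^+)\dd F=\int\varphi\,x\dd F .
\]
Integrating over arrival times, with Mecke's formula for a Poisson process, proves \eqref{eq:virtual}.

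Define a measure $N_0$ on $[0,1]$ by $N_0[0,v]=\lambda\int_0^Tx(v,\alpha)\dd\alpha$. We have $\int_y^1\varphi\dd F=R(y)$ and $\int_y^1\dd F=q(y)$. By Fubini's theorem, the expected revenue is $\int R\dd N_0$ and the probability of a sale is $\int q\dd N_0$. Since $W(\alpha)=\Pr(\tau^*>\alpha)$ outside a countable set,
\[
N_0[0,1]\le\lambda\int_0^TW(\alpha)\dd\alpha=\lambda\E[\tau_s].
\]
Obtain $N$ by adding an atom at $1$ that brings the total mass to $\lambda\E[\tau_s]$. As $R(1)=q(1)=0$, this measure satisfies \eqref{eq:N} and has the stated support.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
We first show that the utility of $p^{c,a}_\varepsilon$ is $\widehat U(c,a)+O(\varepsilon)$, where
\begin{equation}\label{eq:ideal}
\widehat U(c,a)=K(c)+\int_a^c\varphi(v)\dd\big(e^{-Lq(v)}\big).
\end{equation}
Consider the rule that sells to the first buyer with value at least $c$. If no such buyer arrives, it sells at $T$ to the highest value, provided that this is at least $a$. All values are at most $v$ with probability $e^{-Lq(v)}$. Hence the right side of \eqref{eq:virtual} for this rule equals $\widehat U(c,a)$.

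Compare the rule with the equilibrium in Proposition~\ref{prop:impl}. Their waiting times differ by at most $\varepsilon$. Their winners agree unless somebody arrives after $T-\varepsilon$, which has probability at most $\lambda\varepsilon$. Since $\varphi$ is bounded, the estimate follows.

\emph{Part (i), $b\ge R^*$.}
Here $K^*\le0$. Take any equilibrium of a non-increasing schedule, and put $c=p(T)$. If $c\ge1$, then $U^s=-\beta T=K(1)$. Otherwise a sale occurs exactly when a value above $c$ arrives. The measure $N$ is then carried by $[c,1]$, and $\int q\dd N=1-e^{-Lq(c)}$. For $y\in[c,1]$,
\[
\frac1{g(q(y))}\ge\frac{q(y)}{1-e^{-Lq(c)}},\qquad\text{so}\qquad\int\frac{\dd N}{g(q)}\ge1 .
\]
Because $K^*\le0$,
\[
U^s=\int\frac{K}{g(q)}\dd N\le K^*\int\frac{\dd N}{g(q)}\le K^* .
\]

\emph{Part (i), $b<R^*$.}
Let $c$ maximize $K$. Then $K(c)>0$, so $R(c)>b$ and $0<c<1$. Since $R'=-\varphi f$ and $g'<0$, the condition $K'(c)=0$ gives
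\[
\varphi(c)=-(R(c)-b)\,\frac{g'(q(c))}{g(q(c))}>0 .
\]
Choose $a<c$ such that $\varphi>0$ on $[a,c]$. Then $\widehat U(c,a)>K^*$, so $p_\varepsilon^{c,a}$ beats every constant price when $\varepsilon$ is small.

\emph{Part (ii).}
Define
\[
H(y)=\int_y^1(\varphi(v)-\varphi(y))\dd F(v)=R(y)-\varphi(y)q(y)=\frac{q(y)^2}{f(y)} .
\]
On $[r,1]$ it decreases continuously and strictly from $R^*$ to $0$. So $v^*$ is well defined, and $h=\lambda H-\beta$ is positive on $[r,v^*)$ and nonpositive on $[v^*,1]$.

Fix any equilibrium of any admissible schedule. Let $X_t$ be the maximum of $r$ and all values that have arrived by time $t$. Use the filtration generated by the types and target times of the buyers who have arrived. Then $\tau_s$ is a stopping time, and $\varphi(X_t)-\int_0^t\lambda H(X_s)\dd s$ is a bounded martingale starting at zero. Regularity gives
\begin{equation}\label{eq:winner}
\varphi(v_{\rm win})\,\I\{\tau^*<\infty\}\le\varphi(X_{\tau_s}).
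\end{equation}
Write $h^+$ and $h^-$ for the positive and negative parts of $h$, and put $\overline U=\E\int_0^Th^+(X_t)\dd t$. By \eqref{eq:virtual}, \eqref{eq:winner} and optional stopping,
\begin{equation}\label{eq:slack}
U^s\le\E\int_0^{\tau_s}h(X_t)\dd t=\overline U-\E\int_{\tau_s}^Th^+(X_t)\dd t-\E\int_0^{\tau_s}h^-(X_t)\dd t .
\end{equation}

The same calculation applies to the rule behind $\widehat U(v^*,r)$. That rule makes \eqref{eq:winner} an equality. It stops when the non-decreasing process $X$ first reaches $[v^*,1]$, or at $T$, so both subtracted terms vanish. Thus $\widehat U(v^*,r)=\overline U$. Together with the first paragraph, this shows that $U^*=\overline U$ and that $p^{v^*,r}_\varepsilon$ earns $U^*-O(\varepsilon)$. From $H(v^*)=b$ we get $K(v^*)=\varphi(v^*)(1-e^{-Lq(v^*)})$. Integration by parts in \eqref{eq:ideal} now gives \eqref{eq:value}.

Finally, suppose that some equilibrium attains $\overline U$. Then \eqref{eq:winner} is an equality almost surely, and $\tau_s=T$ almost surely on $\{X_T<v^*\}$. Consider the event that exactly one buyer arrives, with a value in $(r,v^*)$. These two facts force a sale at $T$, so almost every type with such a value targets $T$. If exactly two buyers arrive, both with such values, the lottery selects the lower value with probability $1/2$. Then \eqref{eq:winner} is strict with positive probability, a contradiction.
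\end{proof}

\subsection{Proof of Theorem~\ref{thm:apx}}
\begin{proof}
Since $b<R^*$, we have $K^*>0$. Fix an equilibrium and its measure $N$. The inequality $1-e^{-z}\ge z/(1+z)$ gives $1/g(z)\le z+1/L$. By \eqref{eq:N},
\[
U^s\le K^*\int\frac{\dd N}{g(q)}\le K^*\Big(\int q\dd N+\frac{N[0,1]}L\Big)\le2K^* .
\]

If $F$ is regular, then $R$ is a concave function of $q$, because $\dd R/\dd q=\varphi$. Let $n=N[0,1]>0$, and choose $c$ with $q(c)=z:=n^{-1}\int q\dd N$. Jensen's inequality gives
\[
U^s\le n(R(c)-b)\le K^*\,n/g(z).
\]
If $z=0$, then $n/g(z)=n/L\le1$. Otherwise $nz\le\min\{1,Lz\}$ by \eqref{eq:N}, and
\[
\frac n{g(z)}\le\frac{\min\{1,Lz\}}{1-e^{-Lz}}\le\frac1{1-1/e}.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
For uniform values, $R^*=1/4$, $\varphi(v)=2v-1$, $r=1/2$ and $H(y)=(1-y)^2$. When $b<1/4$, we have $v^*=1-\sqrt b$. The threshold and the formula for $U^*$ follow from Theorem~\ref{thm:opt}. Since $\varphi\le1$, \eqref{eq:ideal} gives $U^*-K(v^*)\le e^{-Lq(v^*)}=e^{-T\sqrt{\beta\lambda}}$, which is (i).

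For (ii), let $0<t\le1/\sqrt{\beta\lambda}\le T$. The variable $Y_t=1-X_t$ has density $\lambda te^{-\lambda ty}$ on $(0,1/2)$. If $Y_t>\beta t$, every value that has arrived is below every price offered so far, so $\tau^*>t$. By \eqref{eq:slack},
\[
U^*-U^s\ge\int_0^{1/\sqrt{\beta\lambda}}\int_{\beta t}^{\sqrt b}(\beta-\lambda y^2)\,\lambda te^{-\lambda ty}\dd y\dd t .
\]
Substitute $t=s/\sqrt{\beta\lambda}$ and $y=z\sqrt b$. The right side becomes
\[
\sqrt b\int_0^1\!\!\int_s^1(1-z^2)\,se^{-sz}\dd z\dd s\ \ge\ \frac{\sqrt b}{e}\int_0^1(1-z^2)\frac{z^2}2\dd z=\frac{\sqrt b}{15e}.\qedhere
\]
\end{proof}

\end{document}
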